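\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\textup{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Worst-Case Rates in Expectation for a Functional Learning Method with Nonlinear Models and Deterministic Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional learning method for conditional stochastic optimization updates the decision variables together with a parametric model of a conditional expectation. Smith and Ruszczy\'nski measure its error by the squared gradient of the objective plus the mean square error of the model. They obtain the rate $\Oc(1/\sqrt N)$ after $N$ observations: in expectation for linear models, and in probability for smooth nonlinear models. We prove that this distinction cannot be removed. Under their assumptions, with fixed constants and any positive bound on the curvature of the model, the worst-case expected error is of exact order $1/\ln N$ when the gain, the deterministic stepsizes, and a data-independent output index are chosen optimally. If the noise and the sample gradients have Weibull-type tails with exponent $a\in(0,1/2]$, the exact order is $N^{-2a/(1+2a)}$. For each stepsize sequence $\alpha(k+1)^{-q}$ with $0<q<1$, we also construct a problem with bounded noise on which the unprojected method, started at a solution, diverges with positive probability. A simple data-dependent output rule restores the rate $\Oc(1/\sqrt N)$ in expectation with no extra assumption on the tails.
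\end{abstract}

\section{Introduction}

This article concerns the problem
\begin{equation}\label{e:problem}
\min_{\beta\in\Rb^{n_\beta}} G(\beta)\triangleq\Eb\big[g(F(X,\beta))\big],
\qquad F(X,\beta)\triangleq\Eb\big[f(X,Y,\beta)\mid X\big],
\end{equation}
in which $f$ takes values in $\Rb^{n_f}$ and $g:\Rb^{n_f}\to\Rb$. The data are independent copies $(X^k,Y^k)$, $k=0,1,\dots$, of the pair $(X,Y)$. Methods that draw many values of $Y$ for the same $X$, such as those of Refs.~\cite{hu2020,hu2021}, are then unavailable.

Ref.~\cite{RY} proposed to replace $F(X,\beta)$ by a parametric model $\varPsi(X,\theta)$ and to update $\beta$ and $\theta$ after each observation. Ref.~\cite{SR} analyzed the speed of this method in terms of a weighted sum of $\|\nabla G\|^2$ and the model error
\[
Q(\beta,\theta)\triangleq\tfrac12\Eb\big[\|F(X,\beta)-\varPsi(X,\theta)\|^2\big].
\]
We set both weights to one, so that the criterion does not depend on the tuning of the method:
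\[
V(\beta,\theta)\triangleq Q(\beta,\theta)+\|\nabla G(\beta)\|^2 .
\]
If $\varPsi$ is linear in $\theta$, the expected value of $V$ at a randomly selected iterate is $\Oc(1/\sqrt N)$ \cite[Thm.~4.6]{SR}. For a nonlinear model, the estimate is proved only on an event of high probability \cite[Thm.~4.8]{SR}. One might expect this restriction to be technical, because the directions of the method grow at most linearly and $Q$ satisfies a global {\L}ojasiewicz inequality.

Our purpose is to find the true rate in expectation. We describe the tails of the data by an exponent $a\in[0,1/2]$, where $a=0$ stands for the assumptions of \cite{SR} with nothing added, and we define
\begin{equation}\label{e:Lambda}
\Lambda_a(N)\triangleq\begin{cases}\ln N,& a=0,\\ N^{2a/(1+2a)},& 0<a\le 1/2.\end{cases}
\end{equation}
We consider a class of problems with fixed constants and an arbitrarily small positive bound on the curvature of the model. On this class, the best worst-case value of $\Eb[V]$ attainable with deterministic stepsizes and a data-independent output index is of order $1/\Lambda_a(N)$ (Corollary~\ref{c:exact}). Thus an expected error $\epsilon$ requires $\exp(\Theta(1/\epsilon))$ observations when $a=0$, while $\Oc(1/\epsilon^2)$ suffice for linear models. The rate $1/\sqrt N$ returns precisely at $a=1/2$.

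The same construction has two further consequences. With the stepsizes $\alpha/\sqrt N$ of \cite{SR}, the expected error on one fixed problem can be exponential in $\sqrt N$ for infinitely many $N$ (Theorem~\ref{t:fixed}). With the stepsizes $\alpha/\sqrt{k+1}$, which work for linear models, the objective itself can tend to infinity with positive probability, even under bounded noise (Theorem~\ref{t:diverge}).

These lower bounds concern the method, and the hard problems depend on its stepsizes. They are not information-theoretic: Theorem~\ref{t:guard} shows that one test on the observed iterates gives $\Oc(1/\sqrt N)$ in expectation under the assumptions of \cite{SR}. Also, for a fixed horizon the obstruction lies in the term $Q$. The gradient of $G$ is bounded, so rare events cannot make its mean square large.

Several earlier results are related. For stochastic gradient descent with a globally Lipschitz gradient, the rate $1/\sqrt N$ of Ref.~\cite{GL} cannot be improved by tuning the stepsizes \cite{DS}; our Lemma~\ref{l:slow} is an argument of that kind. Ref.~\cite{Wu} retains polynomial rates in expectation when the variance grows with the distance from the starting point, still assuming a globally Lipschitz gradient. Ref.~\cite{Li} allows unbounded curvature and obtains guarantees in probability.

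We borrow two ideas. Ref.~\cite{PB} builds, from a given stepsize sequence, a function with a locally Lipschitz gradient along which gradient descent climbs. We need such climbing in a least squares problem that has a uniformly smooth model and satisfies a global {\L}ojasiewicz inequality, and we need to know its speed. Ref.~\cite{HJK} shows that rare events make the moments of the Euler scheme explode when the coefficients grow superlinearly. Here the growth is linear and the escape is only exponential. Its competition with the tail of the noise produces the rates \eqref{e:Lambda}.

\section{Assumptions and Basic Properties}

We write $z=(\beta,\theta)$. As in \cite{SR}, we suppose that $G$ attains its minimum $G^{\min}$ and that the following conditions hold.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} The gradient of $g$ is bounded by $L_g$ and is Lipschitz with a constant $L_{\nabla g}>0$.
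\item\label{A2} The gradient of $f(x,y,\cdot)$ is bounded by $L_f(x,y)$ and is Lipschitz with a constant $L_{\nabla f}(x,y)$. The variable $f(X,Y,\beta)$ is square integrable for some $\beta$, and for all $\beta$
\begin{gather*}
\Eb\big[L_f(X,Y)^2\big]\le\overline L_f^2,\qquad
\Eb\big[\Eb[L_{\nabla f}(X,Y)\mid X]^2\big]\le\overline L_{\nabla f}^2,\\
\Eb\big[\|f(X,Y,\beta)-F(X,\beta)\|^2\big]\le\sigma_f^2 .
\end{gather*}
\item\label{A3} The gradient of $\varPsi(x,\cdot)$ is bounded by $L_\varPsi$ and is Lipschitz with a constant $L_{\nabla\varPsi}(x)$, where $\Eb[L_{\nabla\varPsi}(X)^2]\le\overline L_{\nabla\varPsi}^2$. The variable $\varPsi(X,\theta)$ is square integrable for some $\theta$.
\item\label{A4} For all $z$ we have $Q(z)\le M\|\nabla_\theta Q(z)\|^2$.
\end{enumerate}
The tails are described by one more condition, with a parameter $a\in[0,1/2]$.
\begin{enumerate}[resume,label=\textbf{(A\arabic*)}]
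\item\label{A5} For all $\beta$, the variable
$\zeta(X,Y,\beta)\triangleq\max\big\{L_f(X,Y),\|f(X,Y,\beta)-F(X,\beta)\|\big\}$
satisfies $\Eb\big[\zeta^2\exp(\zeta^a)\big]\le K$.
\end{enumerate}
For $a=0$ we read $\zeta^0=1$, and \ref{A5} follows from \ref{A2} with $K=\e(\overline L_f^2+\sigma_f^2)$.

The functions $G$ and $Q$ are differentiable, $\nabla G(\beta)=\Eb[\nabla_\beta F(X,\beta)\nabla g(F(X,\beta))]$, and $\|\nabla G\|\le L_g\overline L_f$; see \cite[Sec.~2]{SR}. We shall work with the norm of the residual, $\rho(z)\triangleq\sqrt{2Q(z)}$.

\begin{lemma}\label{l:rho}
Under Assumptions \textup{\ref{A2}--\ref{A4}}, for all $z$ and $z'$,
\begin{gather}
|\rho(z')-\rho(z)|\le\overline L_f\|\beta'-\beta\|+L_\varPsi\|\theta'-\theta\|,\label{e:rho-lip}\\
\|F(X,\beta)-\varPsi(X,\theta)\|\le2\sqrt M L_\varPsi\,\rho(z)\quad\text{a.s.}\label{e:pointwise}
\end{gather}
\end{lemma}
\begin{proof}
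The triangle inequality in $L^2$ gives \eqref{e:rho-lip}. For \eqref{e:pointwise} we use a standard error bound argument. Let $\bar\theta$ minimize the coercive function $\rho(\beta,\cdot)+\|\cdot-\theta\|/(2\sqrt M)$. If $\rho(\beta,\bar\theta)>0$, then $\rho$ is differentiable there and minimality gives $\|\nabla_\theta\rho\|\le1/(2\sqrt M)$. This is impossible, since $\|\nabla_\theta\rho\|=\|\nabla_\theta Q\|/\rho\ge1/\sqrt{2M}$ by \ref{A4}. Hence $F(X,\beta)=\varPsi(X,\bar\theta)$ a.s. Comparing the values at $\bar\theta$ and $\theta$, we get $\|\bar\theta-\theta\|\le2\sqrt M\rho(z)$, and \ref{A3} completes the proof.
\end{proof}

For $\nu>0$, let $\Pc_a(\nu)$ be the class of problems, each with a model and a deterministic starting point $z^0$, that satisfy \ref{A1}--\ref{A5} with
\begin{gather*}
L_g=L_{\nabla g}=\overline L_{\nabla f}=\sigma_f=1,\quad \overline L_f=\sqrt2,\quad L_\varPsi=6,\quad \overline L_{\nabla\varPsi}=\nu,\quad M=2,\quad K=9,\\
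G(\beta^0)-G^{\min}\le1,\qquad Q(z^0)\le1 .
\end{gather*}
Since $3\e<9$, condition \ref{A5} places no restriction on $\Pc_0(\nu)$. The number $\nu>0$ is fixed from now on. Our nonlinear examples all have the following form.

\begin{example}\label{ex:stair}
Fix a $C^\infty$ function $h$ with $h=0$ on $(-\infty,\frac15]$, $h=2$ on $[\frac45,\infty)$, and $0\le h'\le4$. Set
\[
\ell\triangleq4/\nu,\qquad s_*\triangleq\max\big\{2,\ 4\ell\|h''\|_\infty,\ 2\ell\|h'''\|_\infty^{1/2}\big\}.
\]
The \emph{ramp} with origin $t\ge0$ and length $s\ge s_*$ is the function $u\mapsto s\,h((u-t)/s)$. Its \emph{core} is the open interval $(t+s/5,\,t+4s/5)$. A \emph{staircase} is a function $\psi$ obtained by adding to $u\mapsto-u$ a family of ramps with disjoint cores. The sum is locally finite, $\psi(0)=0$, and $\psi'=-1$ outside the cores. A staircase defines a model with two parameters $\theta=(u,v)$:
\begin{equation}\label{e:model}
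\varPsi(\theta)\triangleq\psi(u)+v+\ell\,\psi'(u)\sin(v/\ell).
\end{equation}
The role of $v$ is to keep the gradient away from zero where $\psi'$ vanishes.

We take a constant context $X$, a real variable $Y$ with $\Eb[Y]=0$, and
\[
f(x,y,\beta)=\beta+y,\qquad
g(w)=\begin{cases}w^2/2,&|w|\le1,\\ |w|-1/2,&|w|>1,\end{cases}\qquad z^0=0 .
\]
Then $G=g$ and $Q(z)=\frac12(\beta-\varPsi(\theta))^2$. The objective is convex and $V(z^0)=0$.
\end{example}

\begin{lemma}\label{l:model}
For every staircase, the model \eqref{e:model} satisfies $\frac12\le\|\nabla\varPsi\|\le6$ and $\|\nabla^2\varPsi\|\le\nu$. If $u$ lies outside the cores, then $\varPsi(u,0)=\psi(u)$ and $\nabla\varPsi(u,0)=(-1,0)$. If $\Eb[Y^2\exp(|Y|^a)]\le1$, the problem of Example \textup{\ref{ex:stair}} belongs to $\Pc_a(\nu)$.
\end{lemma}

The calculation is deferred to the Appendix.

\section{Method}

With a gain $\gamma>0$ and stepsizes $\tau_k>0$, the method analyzed in \cite{SR} reads
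\begin{equation}\label{e:method}
\begin{aligned}
\beta^{k+1}&=\beta^k-\tau_k\,\nabla_\beta f(X^k,Y^k,\beta^k)\,\nabla g\big(\varPsi(X^k,\theta^k)\big),\\
\theta^{k+1}&=\theta^k+\gamma\tau_k\,\nabla_\theta\varPsi(X^k,\theta^k)\big(f(X^k,Y^k,\beta^k)-\varPsi(X^k,\theta^k)\big).
\end{aligned}
\end{equation}
Let $\Fc_k$ be generated by the observations with indices below $k$, and write $\Eb_k=\Eb[\,\cdot\mid\Fc_k]$.

A \emph{schedule} for the horizon $N$ consists of $\gamma$, deterministic stepsizes $\tau_0,\dots,\tau_{N-1}$, and the distribution of an index $S\in\{0,\dots,N\}$ that is independent of the observations. The output is $z^S$. Every part of a schedule may depend on $N$, $a$, and $\nu$, and the stepsizes need not be small or monotone. We use the notation
\[
\eta_k\triangleq\gamma\tau_k,\qquad H_k\triangleq\sum_{j<k}\min\{\eta_j,1\}.
\]

\section{Convergence Rate Analysis}

\subsection{Slow progress and escape estimates}

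If $H_n$ is small, the method has too little time to converge, even on a linear model.

\begin{lemma}\label{l:slow}
For every gain, all deterministic stepsizes, and every $n\ge0$, there is a noiseless problem in $\Pc_a(\nu)$ on which
\[
V(z^k)\ge\frac1{2(1+H_n)},\qquad k=0,\dots,n .
\]
\end{lemma}
\begin{proof}
Put $\mu=\min\{1,\gamma\}$, $s=\mu/\sqrt{1+H_n}$, $t_k=s\sum_{j<k}\tau_j$, and
\[
\varphi(\beta)=-\int_0^\beta\max\Big\{0,\ s-\min_{k\le n}|t-t_k|\Big\}\,\mathrm dt .
\]
The derivative $\varphi'$ is $1$-Lipschitz, has values in $[-1,0]$, equals $-s$ at each $t_k$, and vanishes beyond $t_n+s$. The function $\varphi$ decreases by at most $s^2\min\{\tau_k,1\}\le s^2\min\{\eta_k,1\}/\mu$ on $[t_k,t_{k+1}]$, and by $s^2/2$ beyond $t_n$. Hence $\varphi(0)-\min\varphi\le s^2(1+H_n)/\mu\le1$.

Take $f(x,y,\beta)=(\varphi(\beta),\beta)$, $g(w)=w_1$, $\varPsi(x,\theta)=\theta\in\Rb^2$, $\beta^0=0$, and $\theta^0=(0,-s/\gamma)$. We have $G=\varphi$, $Q=\frac12\|\nabla_\theta Q\|^2$, $Q(z^0)\le\frac12$, and $\zeta\equiv L_f\equiv\sqrt2$, so the problem is in $\Pc_a(\nu)$. By induction, $\beta^k=t_k$ and $\beta^k-\theta_2^k=s/\gamma$ for $k\le n$. Therefore $V(z^k)\ge s^2+s^2/(2\gamma^2)\ge s^2/(2\mu^2)$, as required.
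\end{proof}

If $H_n$ is large, one unusual observation can start an exponential escape in Example~\ref{ex:stair}. At every iterate the method sees the slope $-1$ and moves to the right. Whenever this move is long enough, we put a ramp under it. The next lemma also allows for later noise and for ramps placed earlier.

\begin{lemma}\label{l:escape}
Let $0\le m<N\le\infty$, let $s_*\le b_m\le b_{m+1}\le\cdots$, and put $P_k=\prod_{m<j<k}(1+\eta_j)$. Suppose that a number $J$ satisfies
\begin{equation}\label{e:kick}
\eta_mJ\ge b_m+2\sum_{m<k<N}\frac{b_k}{P_{k+1}} .
\end{equation}
Let $\psi_0$ be a staircase whose cores, if any, lie in $[0,b_m/5]$. Then there are a staircase $\psi$, obtained from $\psi_0$ by adding at most $N-m$ ramps with cores in $(b_m/5,\sup_k\bar u_k)$, and increasing points $\bar u_k$, $m<k\le N$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
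\item The distance $d_k$ from $\bar u_k$ to the union of the cores is at least $b_m/5$. If $N=\infty$ and $b_k\to\infty$, then $d_k\to\infty$.
\item Suppose that $Y^k=0$ for $k<m$ and $Y^m=-J$, and that the sequence
\begin{equation}\label{e:xi}
\xi_{m+1}=0,\qquad \xi_{k+1}=(1-\eta_k)\xi_k-\eta_kY^k
\end{equation}
satisfies $|\xi_k|\le\min\{d_k,\,b_mP_k/5\}$ for all $m<k\le N$. Then, for these $k$, the iterates in Example \textup{\ref{ex:stair}} satisfy
\[
\theta^k=(\bar u_k+\xi_k,\,0),\qquad \beta^k=-\sum_{m<j<k}\tau_j,\qquad Q(z^k)\ge P_k^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Add the ramp with origin $\bar u_m=0$ and length $s_m=\eta_mJ\ge b_m$. Set $\bar u_{m+1}=s_m$ and $w_{m+1}=\psi_0(s_m)+2s_m\ge s_m$. With $\bar\beta_k=-\sum_{m<j<k}\tau_j$, define for $m<k<N$
\[
s_k=\eta_k(w_k-\bar\beta_k),\qquad \bar u_{k+1}=\bar u_k+s_k,\qquad
w_{k+1}=\begin{cases}w_k+s_k,& s_k\ge b_k,\\ w_k-s_k,& s_k<b_k.\end{cases}
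\]
In the first case, add the ramp with origin $\bar u_k$ and length $s_k$. Since $\bar\beta_k\le0$, both cases give
\[
w_{k+1}\ge w_k+s_k-2b_k\ge(1+\eta_k)w_k-2b_k .
\]
Dividing by $P_{k+1}$, summing, and using \eqref{e:kick}, we obtain
\begin{equation}\label{e:height}
w_k\ge b_mP_k,\qquad m<k\le N .
\end{equation}
In particular, all $s_k$ are positive. The cores are therefore disjoint, and $\psi(\bar u_k)=w_k$.

A core added at step $j$ lies at distance at least $s_j/5\ge b_j/5$ from every $\bar u_k$. The cores of $\psi_0$ lie at distance at least $4b_m/5$ from $\bar u_k$ for $k>m$. Thus $d_k\ge b_m/5$. If $N=\infty$, then \eqref{e:kick} forces $P_k\to\infty$, so $w_k\to\infty$ and $\bar u_k\to\infty$. If also $b_j\to\infty$, then for every $t$ the cores of $\psi_0$ and those with $b_j/5<t$ lie in a bounded set. Hence $d_k\ge t$ for large $k$, which proves (i).

In the situation of (ii), Lemma~\ref{l:model} gives $z^k=0$ for $k\le m$, and then $\beta^{m+1}=0$ and $\theta^{m+1}=(s_m,0)$. Suppose that the formulas for $\theta^k$ and $\beta^k$ hold for some $k>m$. Since $|\xi_k|\le d_k$, we have $\nabla\varPsi(\theta^k)=(-1,0)$ and, by \eqref{e:height},
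\[
\varPsi(\theta^k)=w_k-\xi_k\ge\tfrac45b_mP_k\ge\tfrac85P_k .
\]
As $\beta^k\le0$, this yields $Q(z^k)\ge P_k^2$. It also yields $g'(\varPsi(\theta^k))=1$. If $k<N$, the update \eqref{e:method} becomes $\beta^{k+1}=\bar\beta_k-\tau_k$ and
\[
\theta^{k+1}=\big(\bar u_k+\xi_k+\eta_k(w_k-\xi_k-\bar\beta_k-Y^k),\ 0\big)=(\bar u_{k+1}+\xi_{k+1},\,0),
\]
which completes the induction.
\end{proof}

\subsection{Lower bounds for a fixed horizon}

Every schedule is exposed to one of the two preceding lemmas.

\begin{theorem}\label{t:lower}
Let $a\in[0,1/2]$ and $\nu>0$. There are $c>0$ and $N_0$, depending only on $a$ and $\nu$, such that for every $N\ge N_0$ and every schedule some problem in $\Pc_a(\nu)$ has
\[
\Eb\big[V(z^S)\big]\ge\frac{c}{\Lambda_a(N)} .
\]
\end{theorem}
\begin{proof}
Put $\Lambda=6\sqrt{s_*}\,\Lambda_a(N)$. Let the integer $n$ be a median of $S$, so that $\Pb[S\le n]\ge\frac12$ and $\Pb[S\ge n]\ge\frac12$. If $H_n\le\Lambda$, Lemma~\ref{l:slow} gives $\Eb[V(z^S)]\ge1/(4+4\Lambda)$, and we are done.

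Suppose that $H_n>\Lambda$, and set $\delta=\Lambda/(2N)$. Since $H_n\le N$, we have $\delta<1$. Let $m$ minimize $H_k-\delta k$ over $k\in\{0,\dots,N\}$. This quantity is zero at $k=0$ and exceeds $\Lambda/2$ for $k\ge n$. Therefore $m<n$, and
\begin{equation}\label{e:after-m}
H_k-H_m\ge\delta(k-m)\quad(m\le k\le N),\qquad H_k-H_m\ge\Lambda/2\quad(n\le k\le N).
\end{equation}
In particular, $\eta_m\ge\delta$. The inequality $1+\eta\ge2^{\min\{\eta,1\}}$ shows that $P_k\ge2^{H_k-H_m-1}$, whence
\[
\sum_{m<k<N}\frac1{P_{k+1}}\le2\sum_{i\ge1}2^{-\delta i}\le\frac2{\delta\ln2}\le\frac3\delta .
\]
Take $b_k\equiv s_*$ and $J=(N/\Lambda_a(N))^2=9s_*/\delta^2$. Then $\eta_mJ\ge9s_*/\delta\ge s_*+6s_*/\delta$, so \eqref{e:kick} holds. We use the staircase given by Lemma~\ref{l:escape} for $\psi_0(u)=-u$, and the distribution
\begin{equation}\label{e:noise}
\Pb[Y=J]=\Pb[Y=-J]=p/2,\qquad\Pb[Y=0]=1-p,
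\end{equation}
with $p=1/\big(NJ^2\exp(J^a)\big)\le1/N$. By Lemma~\ref{l:model}, this problem is in $\Pc_a(\nu)$.

Consider the event that $Y^m=-J$ and the other $N-1$ observations vanish. Its probability is $\frac p2(1-p)^{N-1}\ge p/(2\e)$. On this event $\xi_k\equiv0$, so Lemma~\ref{l:escape} and \eqref{e:after-m} give $Q(z^k)\ge2^{\Lambda-2}$ for $n\le k\le N$. Since $S$ is independent of the observations, $6\sqrt{s_*}\ln2>5.8$, and $J\le N^2$ for $N\ge3$,
\[
\Eb\big[Q(z^S)\big]\ge\frac{2^\Lambda p}{16\,\e}\ge\frac{\exp\big(5.8\,\Lambda_a(N)-J^a\big)}{16\,\e\,N^5}.
\]
For $a=0$ the right-hand side equals $N^{0.8}/(16\e^2)$. For $a>0$ we have $J^a=\Lambda_a(N)$, which is a positive power of $N$. In both cases the bound tends to infinity, independently of the schedule.
\end{proof}

The problem in Theorem~\ref{t:lower} depends on $N$. For the schedule used in \cite{SR}, a single problem suffices.

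\begin{theorem}\label{t:fixed}
Let $0\le a<1/2$ and $\alpha,\gamma,\nu>0$. There is a problem in $\Pc_a(\nu)$ on which the method with $\tau_k=\alpha/\sqrt N$ and $S$ uniform in $\{0,\dots,N-1\}$ satisfies
\[
\Eb\big[Q(z^S)\big]\ge\exp\big(\alpha\gamma\sqrt N\big)\qquad\text{for infinitely many }N .
\]
\end{theorem}
\begin{proof}
We add ramps in stages $i=1,2,\dots$, starting from $\psi(u)=-u$ and $J_0=U_0=0$. Before stage $i$, all cores lie in $[0,U_{i-1}]$. Put $b=5(s_*+J_{i-1}+U_{i-1})$. For $N$ so large that $\eta=\alpha\gamma/\sqrt N\le1$, set
\[
J=\frac{3b}{\eta^2},\qquad p=\frac{2^{-i}}{NJ^2\exp(J^a)} .
\]
With $m=0$ and $b_k\equiv b$ we have $P_k=(1+\eta)^{k-1}$. The right-hand side of \eqref{e:kick} is at most $b+2b/\eta$, so \eqref{e:kick} holds. For fixed $i$ and $b$ we have $J^a=\Oc(N^a)=o(\sqrt N)$, and hence
\begin{equation}\label{e:stage}
\frac{p}{2\e N}(1+\eta)^{2N-4}=\exp\big((2\alpha\gamma+o(1))\sqrt N\big).
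\end{equation}
Choose $N=N_i$, larger than all earlier choices, for which \eqref{e:stage} is at least $\exp(\alpha\gamma\sqrt N)$. Denote the corresponding $J$ and $p$ by $J_i$ and $p_i$. Add the ramps of Lemma~\ref{l:escape} and put $U_i=\bar u_{N_i}+J_i$.

Let $\psi$ contain the ramps of all stages. Let $\Pb[Y=J_i]=\Pb[Y=-J_i]=p_i/2$, with the remaining mass at zero. Then $\Eb[Y^2\exp(|Y|^a)]\le1$, so the problem is in $\Pc_a(\nu)$.

Now run the method with $N=N_i$. Since $\Pb[|Y|>J_{i-1}]=\sum_{j\ge i}p_j\le1/N$, the event
\[
Y^0=-J_i,\qquad |Y^k|\le J_{i-1}\quad(0<k<N)
\]
has probability at least $p_i/(2\e)$. On this event \eqref{e:xi} gives $|\xi_k|\le J_{i-1}\le b/5$. The iterates described in Lemma~\ref{l:escape}(ii) stay in the region $u<U_i$, where later stages do not change the model. Thus $Q(z^{N-1})\ge(1+\eta)^{2N-4}$. Since $\Pb[S=N-1]=1/N$, the expected value of $Q(z^S)$ is at least \eqref{e:stage}.
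\end{proof}

\begin{remark}
For nonlinear models, \cite[Cor.~4.9]{SR} needs $N$ of order $1/\delta$ to reach the confidence level $1-\delta$. This order is necessary. With the schedule of Theorem~\ref{t:fixed} and large $N$, apply Lemma~\ref{l:escape} with $m=0$, $b_k\equiv s_*$, and $J=3s_*/\eta^2$. Use \eqref{e:noise} with $p=1/(\e J^2)$, which is of order $N^{-2}$; the problem is in $\Pc_0(\nu)$. The method stays at $z^0$ until the first nonzero observation, and the recursion is homogeneous in time. With probability of order $1/N$, the only nonzero observation equals $-J$, it occurs at a time $k\le N/4$, and $S\ge N/2$. On this event $Q(z^S)\ge(1+\eta)^{N/2-2}\ge\exp(\alpha\gamma\sqrt N/4)$.
\end{remark}

\subsection{Lower bounds for stepsizes independent of the horizon}

If the stepsizes do not depend on $N$, the probability of an escape need not decrease with $N$. The failure then affects the objective as well.

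\begin{theorem}\label{t:diverge}
Suppose that the stepsizes are deterministic, and that $\eta_k\le1$ and $H_k\ge3\ln k$ for all large $k$. For every $\nu>0$ there is a problem in $\Pc_{1/2}(\nu)$, with $Y$ taking three values and $V(z^0)=0$, such that with positive probability
\[
Q(z^k)\to\infty,\qquad G(\beta^k)\to\infty,\qquad \|\nabla G(\beta^k)\|\to1,
\]
and $Q(z^k)\ge1$ for all $k\ge1$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:escape} with $m=0$, $N=\infty$, $b_k=s_*(k+1)$, and $\psi_0(u)=-u$. For large $k$ we have $P_k\ge2^{H_k-1}\ge\frac12k^{3\ln2}$. Since $3\ln2>2$, the series in \eqref{e:kick} converges, and a suitable $J\ge1$ exists. Use \eqref{e:noise} with $p=J^{-2}\exp(-\sqrt J)$.

By part (i) of the lemma, there is $k_1\ge1$ such that $\eta_k\le1$ and $\min\{d_k,s_*P_k/5\}\ge J$ for all $k\ge k_1$. The event $\{Y^0=-J,\ Y^1=\dots=Y^{k_1-1}=0\}$ has positive probability. On this event $\xi_k=0$ for $k\le k_1$, and $|\xi_k|\le J$ afterwards, whatever the later observations are. Part (ii) gives $Q(z^k)\ge P_k^2$ for all $k\ge1$, and $\beta^k\to-\infty$. Since $G=g$, all the claims follow.
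\end{proof}

The theorem covers $\tau_k=\alpha(k+1)^{-q}$ for all $\alpha,\gamma>0$ and $0<q<1$. For $q>1/2$ these stepsizes satisfy $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$. There is no conflict with the almost sure convergence proved in \cite{RY}, where the iterates are projected on compact sets and an additional condition is imposed for large $\theta$. That result does not extend to \eqref{e:method} under \ref{A1}--\ref{A4} alone.

\begin{corollary}
Let the stepsizes be deterministic and independent of $N$, with $\eta_k\le1$ for large $k$. There is $\delta>0$ such that, for infinitely many $N$, some problem in $\Pc_{1/2}(\nu)$ has
\[
\Pb\Big[\min_{1\le k\le N}V(z^k)\ge\frac1{2+6\ln N}\Big]\ge\delta .
\]
\end{corollary}
\begin{proof}
If $H_N<3\ln N$ for infinitely many $N$, use Lemma~\ref{l:slow}. Otherwise use Theorem~\ref{t:diverge}.
\end{proof}

\subsection{Matching upper bounds}

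We now consider an arbitrary problem satisfying \ref{A1}--\ref{A5}, a gain $\gamma>4M\overline L_f^2L_{\nabla g}$, and a constant stepsize $\tau$. All constants below depend only on $a$, $\gamma$, the constants in the assumptions, and upper bounds on $G(\beta^0)-G^{\min}$ and $Q(z^0)$. The value of $C$ may change from line to line.

Put $\lambda=L_{\nabla g}$ and $W=G+\lambda Q$. We use the following result \cite[Lemma~4.7]{SR}. There are constants $c_1,c_2,B>0$ such that, whenever $R>0$ and
\[
4\gamma^2L_\varPsi^2\lambda\big(2L_\varPsi^2+\overline L_{\nabla\varPsi}\sqrt{2R}\big)\,\tau\le c_1,
\]
we have, on the event $\{Q(z^k)\le R\}$,
\[
\Eb_k\big[W(z^{k+1})\big]\le W(z^k)-\frac\tau2\big(c_1Q(z^k)+c_2\|\nabla G(\beta^k)\|^2\big)+\frac{\tau^2}2B .
\]
For sufficiently small constants $r,\bar\tau\in(0,1]$, the condition holds with $\sqrt{2R}=r/\tau$ for all $\tau\le\bar\tau$. Write
\[
\rho_k\triangleq\rho(z^k),\qquad\zeta_k\triangleq\zeta(X^k,Y^k,\beta^k),\qquad T\triangleq\min\{k\ge0:\rho_k>r/\tau\}.
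\]
With $c_0=\frac12\min\{c_1,c_2\}$ and $\tau\le\bar\tau$, we obtain
\begin{equation}\label{e:descent}
\Eb_k\big[W(z^{k+1})\big]\le W(z^k)-c_0\tau V(z^k)+B\tau^2\qquad\text{on }\{k<T\}.
\end{equation}
Since $W\ge G^{\min}$, summation gives, for every stopping time $T'\le T$,
\begin{equation}\label{e:sum}
\sum_{k<N}\Eb\big[V(z^k)\ind_{\{k<T'\}}\big]\le C\Big(\frac1\tau+N\tau\Big).
\end{equation}

It remains to estimate the contribution of the runs with $T\le N$. Lemma~\ref{l:rho} and \eqref{e:method} show that, with a constant $D\ge1$, the increments $\Delta_k\triangleq\rho_{k+1}-\rho_k$ satisfy a.s.
\begin{equation}\label{e:increment}
|\Delta_k|\le\tau\overline L_fL_g\zeta_k+\gamma\tau L_\varPsi^2\big(2\sqrt ML_\varPsi\rho_k+\zeta_k\big)\le D\tau(\rho_k+\zeta_k).
\end{equation}
Iterating this inequality, we get
\begin{equation}\label{e:gronwall}
\rho^*\triangleq\max_{k\le N}\rho_k\le\e^{DN\tau}\Big(\rho_0+D\tau\sum_{k<N}\zeta_k\Big).
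\end{equation}
To carry $\rho_k$ from a bounded value to $r/\tau$, a single observation must have size of order $\tau^{-2}$. The next lemma shows that, on the exponential scale, no other way of reaching this level is more likely than \ref{A5} allows such an observation to be.

\begin{lemma}\label{l:exit}
If $0<a\le1/2$, there is a constant $\kappa\in(0,1]$ such that for all $\tau\le\bar\tau$ and $N\ge1$
\[
\Pb[T\le N]\le CN\exp\big(-\kappa\tau^{-2a}\big).
\]
\end{lemma}
\begin{proof}
Let $\chi_k=\ind_{\{\zeta_k\le\tau^{-2}\}}$ and $\omega=\epsilon\tau^{1-2a}\le\epsilon$, with a constant $\epsilon\in(0,1/D]$ to be chosen. We work on the event $\{k<T\}$, where $\tau\rho_k\le1$. If $\chi_k=1$, then $\tau^{2-2a}\zeta_k=(\tau^2\zeta_k)^{1-a}\zeta_k^a\le\zeta_k^a$, and \eqref{e:increment} gives
\begin{equation}\label{e:exponent}
\omega|\Delta_k|\le1+\zeta_k^a .
\end{equation}
By \ref{A5}, we also have $\Eb_k[\exp(\zeta_k^a)]\le\e+K$.

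Suppose first that $\rho_k\ge1$. The bound on $\nabla G$ implies $\Eb_k|G(\beta^{k+1})-G(\beta^k)|\le\tau L_g^2\overline L_f^2$. Together with \eqref{e:descent}, this yields
\[
\lambda\,\Eb_k\big[Q(z^{k+1})-Q(z^k)\big]\le-c_0\tau Q(z^k)+C\tau .
\]
Since $\rho_k\Delta_k\le Q(z^{k+1})-Q(z^k)$, we get $\Eb_k[\Delta_k]\le-\mu\tau\rho_k+C\tau$, where $\mu=c_0/(2\lambda)$. If $\chi_k=0$, then $\rho_k\le\zeta_k$, and so $\Eb_k[(1-\chi_k)|\Delta_k|]\le2D\tau\,\Eb_k[\zeta_k]\le C\tau$. Moreover, \eqref{e:increment}, \eqref{e:exponent}, and \ref{A5} give
\[
\Eb_k\big[\chi_k\Delta_k^2\e^{\omega|\Delta_k|}\big]\le2\e D^2\tau^2\,\Eb_k\big[(\rho_k^2+\zeta_k^2)\exp(\zeta_k^a)\big]\le C\tau^2\rho_k^2 .
\]
We now use $\e^x\le1+x+x^2\e^{|x|}$ and $\omega\tau\rho_k\le\epsilon$. With a constant $C_1$ independent of $\epsilon$,
\[
\Eb_k\big[\chi_k\e^{\omega\Delta_k}\big]\le1+\omega\tau\big(-\mu\rho_k+C_1+C_1\epsilon\rho_k\big).
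\]
Choose $\epsilon=\min\{1/D,\ \mu/(2C_1)\}$. The right-hand side is then at most one whenever $\rho_k\ge\bar\rho\triangleq\max\{1,\ 2C_1/\mu\}$.

If $\rho_k<\bar\rho$, then \eqref{e:exponent} gives $\Eb_k[\chi_k\e^{\omega\rho_{k+1}}]\le C_2\triangleq\e^{\bar\rho+1}(\e+K)$. The two cases show that the process
\[
Z_k=\exp(\omega\rho_{k\wedge T})\prod_{j<k\wedge T}\chi_j
\]
satisfies $\Eb[Z_{k+1}]\le\Eb[Z_k]+C_2$. If $T\le N$ and $\chi_k=1$ for all $k<N$, then $Z_N\ge\exp(\epsilon r\tau^{-2a})$. Applying the Markov inequality to $Z_N$ and to the variables in \ref{A5}, we conclude that
\[
\Pb[T\le N]\le(\e^{\rho_0}+C_2N)\exp\big(-\epsilon r\tau^{-2a}\big)+NK\exp\big(-\tau^{-2a}\big).
\]
The assertion follows with $\kappa=\epsilon r$.
\end{proof}

\begin{theorem}\label{t:upper}
Suppose that Assumptions \textup{\ref{A1}--\ref{A5}} hold with $a\in[0,1/2]$, and $\gamma>4M\overline L_f^2L_{\nabla g}$. There are constants $\alpha>0$, $C$, and $N_0$ such that, for $N\ge N_0$, the method with $\tau_k=\alpha\Lambda_a(N)/N$ and $S$ uniform in $\{0,\dots,N-1\}$ satisfies
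\[
\Eb\big[V(z^S)\big]\le\frac C{\Lambda_a(N)} .
\]
\end{theorem}
\begin{proof}
For large $N$ we have $\tau\le\bar\tau$. On $\{T\le N\}$ we have $\rho^*>r/\tau\ge r$, and hence $V(z^k)\le C(\rho^*)^2$ for $k\le N$, because $\nabla G$ is bounded. By \eqref{e:sum},
\[
\Eb\big[V(z^S)\big]\le C\Big(\frac1{N\tau}+\tau\Big)+CI,\qquad I\triangleq\Eb\big[(\rho^*)^2\ind_{\{T\le N\}}\big].
\]
The first term is $\Oc(1/\Lambda_a(N))$, since $\Lambda_a(N)^2\le N$. We show that $I$ is of smaller order.

Let $a=0$ and $\alpha=1/(4D)$, so that $\e^{DN\tau}=N^{1/4}$. The sum $\Xi=\tau\sum_{k<N}(\zeta_k-\Eb_k[\zeta_k])$ satisfies $\Eb[\Xi^2]\le KN\tau^2$. By \eqref{e:gronwall},
\[
\rho^*\le N^{1/4}\big(\rho_0+D\sqrt K\,N\tau\big)+DN^{1/4}|\Xi| .
\]
The first summand is $\Oc(N^{1/4}\ln N)$, which is below $r/(2\tau)$ for large $N$. On $\{T\le N\}$ it is therefore below $\rho^*/2$, and so $\rho^*\le2DN^{1/4}|\Xi|$. It follows that $I\le C(\ln N)^2/\sqrt N$.

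Let $a>0$ and $\alpha=\kappa/(8D)\le1$. Then $N\tau=\alpha\Lambda_a(N)$ and $\tau^{-2a}\ge\Lambda_a(N)$. Assumption \ref{A5} implies $\Eb[\zeta_k^4]\le C$, so \eqref{e:gronwall} and the Minkowski inequality give $\Eb[(\rho^*)^4]^{1/4}\le CN\e^{DN\tau}$. By the Cauchy--Schwarz inequality and Lemma~\ref{l:exit},
\[
I\le CN^{5/2}\exp\Big(2DN\tau-\frac\kappa2\tau^{-2a}\Big)\le CN^{5/2}\exp\Big(-\frac\kappa4\Lambda_a(N)\Big),
\]
which decreases faster than every power of $N$.
\end{proof}

The constants in Theorem~\ref{t:upper} are uniform over $\Pc_a(\nu)$. Taking $\gamma=17$ and combining it with Theorem~\ref{t:lower}, we obtain our main result.

\begin{corollary}\label{c:exact}
For every $a\in[0,1/2]$ and $\nu>0$ there are constants $0<c\le C$ such that, for all sufficiently large $N$,
\[
\frac c{\Lambda_a(N)}\le\inf_{\textup{schedules}}\ \sup_{\Pc_a(\nu)}\ \Eb\big[V(z^S)\big]\le\frac C{\Lambda_a(N)} .
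\]
\end{corollary}

\subsection{Rate of convergence with a safeguarded output}

The lower bound disappears if the output may depend on the iterates. The time $T$ cannot be used for this purpose, because $Q$ is not observable. The distance from the starting point can take its place. We estimate this distance by splitting the displacement into a drift and a martingale, as in \cite[Sec.~3]{Wu}.

\begin{theorem}\label{t:guard}
Suppose that Assumptions \textup{\ref{A1}--\ref{A4}} hold, $\gamma>4M\overline L_f^2L_{\nabla g}$, and $\tau_k=\tau=\alpha/\sqrt N$ with $\alpha>0$. Let $S$ be uniform in $\{0,\dots,N-1\}$ and independent of the observations. Define
\[
T'=\min\Big\{k\ge0:\|z^k-z^0\|>\frac r{2(\overline L_f+L_\varPsi)\tau}\Big\},\qquad
\hat z=\begin{cases}z^S,&S<T',\\ z^0,&S\ge T'.\end{cases}
\]
Then $\Eb[V(\hat z)]\le C/\sqrt N$ for $N\ge N_0$, where $C$ and $N_0$ may also depend on $\alpha$.
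\end{theorem}
\begin{proof}
For large $N$ we have $\tau\le\bar\tau$ and $\rho_0\le r/(2\tau)$. Then $T'\le T$ by \eqref{e:rho-lip}, and the sum $\Sigma$ on the left-hand side of \eqref{e:sum} is at most $C\sqrt N$.

Put $\tilde d^k=(z^{k+1}-z^k)/\tau$. The $\beta$-part of $\Eb_k[\tilde d^k]$ differs from $-\nabla G(\beta^k)$ by at most $\overline L_fL_{\nabla g}\rho_k$, and its $\theta$-part has norm at most $\gamma L_\varPsi\rho_k$. Hence $\|\Eb_k[\tilde d^k]\|^2\le CV(z^k)$. Also,
\[
\Eb_k\big[\|\tilde d^k\|^2\big]\le L_g^2\overline L_f^2+\gamma^2L_\varPsi^2(\sigma_f^2+\rho_k^2)\le C\big(1+V(z^k)\big).
\]
We apply the Cauchy--Schwarz inequality to the sum of the conditional means, and use the orthogonality of the remaining martingale differences:
\[
\Eb\big[\|z^{N\wedge T'}-z^0\|^2\big]\le C\tau^2N\Sigma+C\tau^2(N+\Sigma)\le C\sqrt N .
\]
By the Markov inequality, $\Pb[T'\le N]\le C\tau^2\sqrt N\le C/\sqrt N$. Consequently,
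\[
\Eb\big[V(\hat z)\big]\le\frac\Sigma N+V(z^0)\,\Pb[T'\le N]\le\frac C{\sqrt N}.\qedhere
\]
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{l:model}]
The cores are disjoint and every ramp has length at least $s_*$. Therefore
\[
-1\le\psi'\le3,\qquad|\psi''|\le\frac{\|h''\|_\infty}{s_*}\le\frac1{4\ell},\qquad|\psi'''|\le\frac{\|h'''\|_\infty}{s_*^2}\le\frac1{4\ell^2}.
\]
The partial derivatives of the model \eqref{e:model} are
\[
\partial_u\varPsi=\psi'(u)+\ell\,\psi''(u)\sin(v/\ell),\qquad\partial_v\varPsi=1+\psi'(u)\cos(v/\ell).
\]
Thus $|\partial_u\varPsi|\le13/4$ and $|\partial_v\varPsi|\le4$, which gives $\|\nabla\varPsi\|\le6$. In the other direction,
\[
\sqrt2\,\|\nabla\varPsi\|\ge|\partial_u\varPsi|+|\partial_v\varPsi|\ge\big(|\psi'(u)|-\tfrac14\big)+\big(1-|\psi'(u)|\big)=\tfrac34,
\]
and so $\|\nabla\varPsi\|\ge\frac12$. At $v=0$ we have $\varPsi=\psi(u)$ and $\nabla\varPsi=(\psi'(u),\,1+\psi'(u))$, which equals $(-1,0)$ outside the cores.

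The second derivatives satisfy
\[
|\partial_{uu}\varPsi|\le|\psi''|+\ell|\psi'''|\le\frac1{2\ell},\qquad|\partial_{uv}\varPsi|\le|\psi''|\le\frac1{4\ell},\qquad|\partial_{vv}\varPsi|\le\frac{|\psi'|}\ell\le\frac3\ell .
\]
The norm of a symmetric matrix is at most its largest absolute row sum, and hence $\|\nabla^2\varPsi\|\le4/\ell=\nu$. This proves \ref{A3}.

Next, $\|\nabla_\theta Q\|^2=2Q\|\nabla\varPsi\|^2\ge Q/2$, which is \ref{A4} with $M=2$. Condition \ref{A1} holds with $L_g=L_{\nabla g}=1$. If $\Eb[Y^2\exp(|Y|^a)]\le1$, then \ref{A2} holds with $L_f\equiv1$, $L_{\nabla f}\equiv0$, and $\sigma_f=1$. Finally, $\zeta=\max\{1,|Y|\}$, so the expected value in \ref{A5} is at most $\e+1<9$. The conditions on the starting point hold because $G(0)=G^{\min}$ and $Q(0)=0$.
\end{proof}

\end{document}
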